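# A cryptographic barrier to the efficiency of MCEM and related algorithms for hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for the Monte Carlo EM (MCEM) algorithm fix the image and let the number of simulations grow. We ask whether the precision of maximum likelihood can always be reached in time polynomial in the number $N$ of pixels. If one-way functions secure against polynomial-size circuits exist, it cannot. For every $R$ and $\eta>0$ we construct inhomogeneous planar Markov fields with finitely many classes and bounded local interactions, which can be simulated exactly in linear time. Every pixel is observed in unit Gaussian noise, the class means are distinct, and the only unknown is a common offset. For large images drawn from the model, the maximum likelihood estimate has mean squared error at most $(1+\eta)/N$, and so has one exact EM iteration from a moment estimate. Every polynomial-time estimator has mean squared error at least $R/N$ on average over the parameter. The assumption is necessary: such a gap implies that one-way functions exist.

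**Key-words:** Hidden Markov random field, EM algorithm, Monte Carlo simulation, asymptotic efficiency, one-way function, fault-tolerant computation.

## 1 Introduction

This paper concerns the cost of estimating the parameters of a hidden Markov random field (HMRF). The usual target is the maximum likelihood estimate (MLE), and the usual tool is the EM algorithm of Dempster, Laird, and Rubin (1977). Its E step needs the conditional class probabilities of the pixels, for which no fast exact recursion is available on a planar lattice. The MCEM algorithm (Wei and Tanner 1990) estimates them by simulation. Moment estimates are much cheaper, so this effort is justified by the greater precision expected of the MLE.

The convergence of MCEM is well studied for a fixed image. For a known spatial parameter, Comer and Delp (2000) compared its iterates with those of EM. Peyrard (2001) showed under regularity conditions that, for large enough simulation sizes, MCEM behaves as a generalized EM algorithm. Her argument covers a whole class of plug-in variants, called MCEM-like, which includes the Generalized Simulated Field (GSF) algorithm. It does not bound the simulation sizes, although her experiment suggests that small ones suffice. Later results (Fort and Moulines 2003; Forbes and Fort 2007) also fix the data. The behavior of estimates on growing images has been studied separately (Younes 1989; Comets and Gidas 1992; Lee, Mukherjee, and Mukherjee 2025). For regular hidden Markov chains the two theories meet, since the E step takes linear time and the MLE attains the information bound (Bickel, Ritov, and Rydén 1998). One could hope for something similar in the plane, because cutting an image into blocks of side $\ell$ changes the log-likelihood by only $O(1/\ell)$ per pixel.

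We show that this hope is false in general, if one-way functions exist. The hidden field is completely known, the data come from the model, and there is one real location parameter. In our examples the MLE is almost as precise as if the labels were observed. Yet no polynomial-time estimator improves appreciably on the Cramér–Rao bound of an *independent* mixture, which can be larger by any prescribed factor. This applies to all MCEM-like algorithms with a polynomial budget, and equally to variational methods, composite likelihoods and estimators trained on simulations. Conversely, a gap of this kind implies the existence of one-way functions.

The hidden field adds up its own grey levels and displays the total in encrypted form. The likelihood makes use of this total, whereas a fast algorithm cannot. Hiding useful information in the data is an idea from learning theory (Decatur, Goldreich, and Ron 1999; Servedio 2000). Three features of an HMRF stand in its way. All local probabilities are positive, so the computation is faulty everywhere. All pixels are observed, so it leaks everywhere. Finally, the total must involve nearly all the pixels, since otherwise the statistician could rely on the others.

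The fields are built for this purpose. They are not translation invariant, and they have a large fixed number of classes, grouped in clusters of close means. Nothing is claimed about the homogeneous Potts model.

Section 2 sets out the model and the estimators, and Section 3 builds the fields. The theorems are proved in Section 4 and applied to a four-color example in Section 5.

## 2 MCEM algorithm and feasible estimators

Let $S$ be a square of $N$ pixels, and let the hidden labels $Z_i$ take values in $\{1,\dots,K\}$. We consider fields of the form
$$P(\mathbf z)=\prod_{i\in S}P_i(z_i\mid \mathbf z_{\mathrm{pa}(i)}),\tag{1}$$
where $\mathrm{pa}(i)$ contains at most one horizontal and one vertical nearest neighbor of $i$, and the parent relation is acyclic. With positive kernels $P_i$, this is a Gibbs distribution for the eight-neighbor system. It is simulated exactly in one pass. The observations are
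$$Y_i=\theta+m_{Z_i}+\xi_i,\tag{2}$$
where the $\xi_i$ are independent $\mathcal N(0,1)$ variables, independent of $\mathbf Z$. Only $\theta\in\mathbb R$ is unknown.

A sequence of such models, of sizes $N_1<N_2<\cdots$, is called *admissible* if:

- the number $K$ and the means $m_1,\dots,m_K$ are fixed, and the means are distinct rationals;
- the kernels come from a fixed finite list and have positive rational entries;
- each model can be written down in time polynomial in its size, and $N_{H+1}\le N_H^2$ for large $H$.

Iteration $q$ of EM is
$$\theta^{(q)}=\frac1N\sum_{i\in S}\Big(y_i-\sum_k p^{(q)}_{ik}m_k\Big),\qquad p^{(q)}_{ik}=P(Z_i=k\mid \mathbf y,\theta^{(q-1)}).\tag{3}$$
An MCEM-like algorithm replaces the $p^{(q)}_{ik}$ by approximations computed from $T_q$ steps of a Markov chain.

An estimator is called *feasible* if it is computed by randomized Boolean circuits of size polynomial in $N$, from the observations rounded to polynomially many binary digits. The circuits may depend on the model in any way. MCEM and GSF are feasible when $\sum_qT_q$ and the arithmetic precision are polynomial in $N$. Estimators are compared through
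$$\mathcal R(\hat\theta)=\int_{-1}^1E_\theta(\hat\theta-\theta)^2\cos^2(\pi\theta/2)\,d\theta ,$$
in which the weight is a probability density.

A quantity is *negligible* if it decreases faster than every inverse power of its index. A *one-way function* is a polynomial-time map $F$ on bit strings such that every polynomial-size family of circuits finds a preimage of $F(X)$, for uniform $X$, with negligible probability. Three known results are used.

**(F1)** (Håstad, Impagliazzo, Levin, and Luby 1999.) If one-way functions exist, there is a *pseudorandom generator*. This is a polynomial-time map $\mathrm{Gen}$ from $\nu$ bits to $3\nu$ bits such that, for polynomial-size circuits, the probabilities of accepting $\mathrm{Gen}(X)$ and of accepting a uniform string differ by a negligible amount.

**(F2)** (Impagliazzo and Luby 1989.) Suppose one-way functions do not exist. Then for every polynomial-time map $F$ and every $c$, there are randomized polynomial-size circuits $\mathrm{Inv}$ with the following property. For infinitely many $l$, and $X$ uniform on $l$ bits, the laws of $(X,F(X))$ and $(\mathrm{Inv}(F(X)),F(X))$ are within $l^{-c}$ in total variation.

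**(F3)** (The van Trees inequality; see Gill and Levit 1995.) In a regular experiment with Fisher information at most $I$, every estimator satisfies $\mathcal R\ge 1/(I+\pi^2)$.

Fix an integer $G\ge2$ and a rational $\rho>0$. Let $\varphi$ be the standard normal density, and put
$$J=\int \frac{(f')^2}{f},\qquad f(y)=\frac1G\sum_{u=0}^{G-1}\varphi(y-\rho u).\tag{4}$$
For independent uniform grey levels $0,\rho,\dots,(G-1)\rho$, the Cramér–Rao bound for $\theta$ is $1/(NJ)$. With observed labels it is $1/N$.

## 3 A field that computes its own mean

### 3.1 Arrays and gadgets

An *array* is a square of cells joined by one-bit wires. Up to a rotation, a cell has at most two inputs (west and north) and at most two outputs (east and south). There are four kinds of cells:

- an *idle* cell has no wire;
- a *sink* has one input and no output;
- a *coin* has no input and outputs one fair bit;
- a *gate* has one or two outputs, given by a function of its inputs.

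Straight wires, turns and crossings are gates. Each output is an input of the adjacent cell, and the wiring is acyclic. Distances are measured in the maximum norm. When a non-idle cell is *corrupted*, an adversary is shown its inputs and chooses its outputs. The adversary is a randomized algorithm with memory.

A Boolean circuit with $s$ nodes, of fan-in and fan-out at most two, can be drawn in an array of side $O(s)$. Space the nodes along the diagonal in topological order, and lead each wire east along its own row and then south along its own column.

A *word* consists of three consecutive groups of five bits. To *encode* a bit $x$, draw three uniform shares with sum $x$ modulo 2, and repeat each five times. To *decode* a word, add the three majorities modulo 2. Both operations are unaffected by reversing the word.

Each cell is now given a circuit acting on words. It combines the table masking of Coron (2014), in the probing model of Ishai, Sahai, and Wagner (2003), with the majority votes of von Neumann (1956).

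*Masking.* Consider a gate $g$ whose input vector $x$ has shares $x_1,x_2,x_3$. All sums here are modulo 2. Define tables $F_{s,c}$, for $0\le s\le3$ and $c\in\mathbb Z/3\mathbb Z$, by $F_{0,0}=g$, $F_{0,1}=F_{0,2}=0$ and
$$F_{s,c}(v)=F_{s-1,c}(v+x_s)+R_{s,c}(v)+R_{s,c+1}(v),\tag{5}$$
where the $R_{s,c}$ are tables of independent coins. The output shares are the $F_{3,c}(0)$. The part of the circuit that evaluates (5) is called unit $(s,c)$. For a coin cell, the masked circuit just outputs three coins as shares.

*Replication.* Five copies of the masked circuit are run. Each copy receives one of the five replicas of every input share. Each coin is drawn once and sent to the five copies along a tree. Every share and every coin then goes through two successive votes. In a vote, each copy replaces its value by the majority of the five values. Finally each copy evaluates the masked circuit and supplies one replica of every output share.

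The circuit of a sink decodes its input word and sends the result to a sink. The circuit of an idle cell is empty. We also need an *encoder*, which takes one bit from the west and outputs an encoding of it to the east.

Draw each of these finitely many circuits in an array. By non-crossing wires, lead each input or output word to the fifteen central positions of the corresponding side of a larger square. This square has the same odd side for all the circuits. Then replace every cell by a $21\times21$ square, with that cell at its center and straight wires to the sides it uses. The resulting arrays have a common side $b$, an absolute constant. The array obtained from a cell is its *gadget*, and rotated cells receive rotated gadgets.

After this dilation, a set of non-idle cells of diameter at most 6 lies either in one $21\times21$ square or on one straight wire. This remains true across the side between two linked gadgets, or between an encoder and a gadget.

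**Lemma 3.1** *Consider the gadget of a gate or a coin.*

*(i) If no cell is corrupted then, for arbitrary input words, the gadget applies the gate or coin to the decoded inputs and returns independent encodings of the results.*

*(ii) Suppose that the corrupted cells form a set of diameter at most 6, and that the inputs are independent encodings of given bits. Then the decoded output has the correct law and is independent of the adversary's view. That view can be generated from two random bits whose joint law does not depend on the encoded bits.*

**Proof.** Summing (5) over $c$ gives $\sum_cF_{s,c}(v)=g(v+x_1+\dots+x_s)$. The triple $(R_{3,c}+R_{3,c+1})_c$ is uniform among triples with sum zero. This proves (i) for a gate, and the case of a coin is immediate.

In (ii), the dilation ensures that the adversary learns at most two wires of the circuit and alters at most two. By acyclicity, the values it learns are those of an uncorrupted run.

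We first check the output. Assign each wire outside the coin trees to the copy that sends it. If no coin tree is altered, at least three copies are untouched. They start with the right values and keep them through both votes. If a coin tree is altered, at most one other wire is, so one of the two votes is untouched. All copies agree after that vote, and the untouched copies keep the agreed values. The input shares are preserved in both cases. Hence at least three copies evaluate the masked circuit correctly, on the true shares and on common values of the coins. For a gate, the decoded output is therefore $g(x)$.

We next check the view, for a gate. In an uncorrupted run, every wire is a function of the variables $x_s,F_{s-1,c},R_{s,c},R_{s,c+1}$ of a single unit. Given two units, choose $s_0\in\{1,2,3\}$ and $c_0$ used by neither. Their variables are functions of
$$\big(x_s,(R_{s,c})_c\big)_{s\ne s_0}\quad\text{and}\quad (F_{t,c})_{t=s_0,\ c\ne c_0}.$$
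The first family is uniform for every $x$. Given the first family, the second is uniform because of the tables $R_{s_0,c}$. The joint law of the two wires thus does not depend on $x$.

For a coin cell, the corruption concerns at most two of the three shares. The remaining share makes the decoded output uniform and independent of the view. $\square$

### 3.2 The hidden field

Each pixel carries a grey level $U_i$, and the $U_i$ are independent and uniform on $\{0,\dots,G-1\}$. They are added by a hierarchy of *sources*. A source of order $j$ occupies $a_j\times a_j$ cells of an array and has no input. It writes a number in binary on $w_j$ output wires at the bottom of its east side.

A source of order 0 is a square of $a_0\times a_0$ pixels. The $n_0=a_0(a_0-1)$ pixels outside its last column are *data pixels*. Put $w_0=\lceil\log_2(Gn_0)\rceil$ and $M=2^{w_0}$. A running sum of the $U_i$ modulo $M$ travels along a path through all the data pixels. It is then copied down the last column, whose lowest $w_0$ pixels each output one of its digits.

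A source of order $j+1$ is specified by its *refinement*, an array of side $ba_{j+1}$. This array contains:

- $2b\times2b$ sources of order $j$, separated by corridors for their wires;
- a circuit adding their $4b^2$ numbers exactly, on $w_{j+1}=w_j+\lceil\log_2(4b^2)\rceil$ digits;
- one encoder for each digit of the sum, placed in the $b\times b$ block of the corresponding output.

The corridors, adder and encoders need a width of $O(w_{j+1})$. So we may take
$$a_{j+1}=2a_j+c_1w_{j+1},\tag{6}$$
where $c_1$ depends only on $b$. Both $a_j$ and $2^{w_j}$ grow at most exponentially in $j$.

Let $\mathrm{Gen}$ be a polynomial-time map from $\nu$ bits to $3\nu$ bits, and let $H$ be large. The top array $\mathcal A_H$ has side $a_H+\lceil\sqrt{a_H}\rceil$. It contains one source of order $H$, whose output number $V$ has digits $V_l$. In the margin, a circuit draws uniform strings $r_l\in\{0,1\}^{3\nu}$ and $s_l\in\{0,1\}^{\nu}$ and computes
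$$\sigma=\big(r_l,\ \mathrm{Gen}(s_l)\oplus V_l\,r_l\big)_{1\le l\le w_H}.\tag{7}$$
This is the commitment scheme of Naor (1991). Each bit of $\sigma$ is sent to $\nu$ sinks, and its complement to $\nu$ others. The sinks are at mutual distance at least 3. We take $\nu=\lfloor a_H^{c_2}\rfloor$, with a rational $c_2>0$ small enough for this circuit to fit in the margin.

The array $\mathcal A_j$ is obtained from $\mathcal A_{j+1}$ by replacing each source by its refinement and every other cell by its gadget. The cells of $\mathcal A_0$ are the pixels of $S$. Both $\nu$ and $2^H$ exceed a fixed positive power of $N$. Let $D$ be the set of data pixels and $n=|D|$. By (6),
$$\frac nN=(1-o(1))\Big(1-\frac1{a_0}\Big)\prod_{j<H}\Big(\frac{2a_j}{a_{j+1}}\Big)^2\ \ge\ 1-O\Big(\frac{\log a_0}{a_0}\Big)-o(1).\tag{8}$$

The label of pixel $i$ is $Z_i=(U_i,\tau_i)$, with a *state* $\tau_i\in\{0,\dots,M-1\}$. In a source of order 0 the state is the running sum. For a gate or coin it lists the outputs as binary digits. For a sink it is the input bit, and for an idle pixel it is 0. Independently with probability $\varepsilon$, a pixel is *faulty*, and its state is then uniform instead. Pixels read their inputs from the states of their parents. The class means are
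$$m_{(u,t)}=\rho u+\delta t .$$
For rational $\varepsilon\in(0,1)$ and $\delta\in(0,\rho/M)$, this defines an admissible sequence indexed by $H$, with $K=GM$. All transition probabilities are at least $\varepsilon/K$.

### 3.3 Faults and leaks

For the analysis, declare each pixel *leaking* with probability $\varepsilon$, independently of everything above. Let $\Pi$ be the pattern of faulty and leaking pixels.

We define sets $C_j$ of non-idle cells of $\mathcal A_j$ lying outside its sources. The set $C_0$ consists of the pixels of this kind that are faulty or leaking. A *burst* is a nonempty subset of $C_j$ of diameter at most 6, at distance more than $2b$ from the rest of $C_j$. The set $C_{j+1}$ consists of the cells whose gadget contains an element of $C_j$ belonging to no burst. The next lemma is the sparsity argument of Gács (1986).

**Lemma 3.2** *The event $\{v\in C_j\}$ depends only on $\Pi$ in the cells of $\mathcal A_j$ within distance 3 of $v$. Its probability is at most $\alpha^{2^j}$, where $\alpha=2(7b)^4\varepsilon$.*

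**Proof.** The event $\{v\in C_{j+1}\}$ is determined by $C_j$ within distance $2b+6$ of the gadget of $v$. Since $2b+9\le3b$, the first assertion follows by induction.

If $u\in C_j$ lies in no burst, the elements of $C_j$ within $2b+6$ of $u$ have diameter more than 6. Thus $v\in C_{j+1}$ requires two elements of $C_j$, more than 6 apart, among $(7b)^2$ given cells. The two events are independent. The largest probabilities $p_j$ therefore satisfy $p_{j+1}\le(7b)^4p_j^2$ and $p_0\le2\varepsilon$. $\square$

A source of order 0 is *open* if it contains a faulty or leaking pixel. A source of order $j+1$ is open if its refinement meets $C_j$. A source of order $j$ is open with probability at most $\omega_j$, where
$$\omega_0=2\varepsilon a_0^2,\qquad \omega_{j+1}=(ba_{j+1})^2\alpha^{2^j}.$$
Let $B$ be the set of pixels lying in an open source of some order. It is a function of $\Pi$.

In the field, the value of a wire of $\mathcal A_{j+1}$ is defined by decoding the fifteen corresponding wires of $\mathcal A_j$. We compare these values with those in a *run of $\mathcal A_j$ against an adversary*, which proceeds as follows.

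1. The adversary announces an integer offset for each source. The source outputs the sum of the $U_i$ over its data pixels, plus this offset. For the adversaries below, the result always lies in $[0,2^{w_j})$.
2. The other cells are executed in topological order. The cells of $C_j$ are corrupted, and the adversary is also shown the input of each sink.
3. The adversary issues a report.

The orders of execution are nested. In $\mathcal A_j$, the cells inside sources of order $j+1$ come first. The gadgets follow one at a time, in the order used for $\mathcal A_{j+1}$.

**Lemma 3.3** *For $0\le j\le H$ there is an adversary $\mathcal B_j$ which is given only $\Pi$ and $(U_i)_{i\in B}$, and for which the following two pairs have the same law conditionally on $\Pi$ and $\mathbf U$:*

- *the states of the leaking pixels and the values of the wires of $\mathcal A_j$, in the field;*
- *the report of $\mathcal B_j$ and the values of the wires, in the run of $\mathcal A_j$ against $\mathcal B_j$.*

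*The running time of $\mathcal B_j$ is bounded by a polynomial in $N$ that does not depend on $j$.*

**Proof.** The adversary $\mathcal B_0$ simulates the open sources of order 0, whose grey levels it knows, and announces the resulting offsets. The other offsets are zero. At corrupted pixels and at idle pixels, it draws the state as the field would. It reports the states of the leaking pixels, all of which it has drawn.

Suppose $\mathcal B_j$ is given. Call the gadgets and encoders of $\mathcal A_j$ *modules*. A burst that meets a gadget without being contained in it lies on a single wire between two modules. Call it a *border burst*. Modules are of three types.

- A module is *clean* if it has no corrupted cell outside a border burst.
- The gadget of a gate or coin is *protected* if it contains a whole burst.
- All other modules are *exposed*.

An exposed module is the gadget of a cell of $C_{j+1}$, the gadget of a sink, or an encoder in an open source. Since bursts are isolated, every module linked to a protected one is clean, and so are the two modules met by a border burst.

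The adversary $\mathcal B_{j+1}$ runs $\mathcal B_j$ once, serving its requests in order as follows.

*Sources.* For a source of order $j+1$ that is not open, it announces the sum of the offsets chosen by $\mathcal B_j$ for its subsources. For an open source it knows the numbers output by all the subsources. It then executes the wires, the adder and the exposed encoders, calling $\mathcal B_j$ at corrupted cells. Each output digit is the decoded word of an exposed encoder or the input bit of a clean one. These digits determine the offset.

*Exposed gadgets.* Here it is shown the input bits. If an input comes from an exposed module, it has already computed the word. Otherwise the input comes from a clean module, and it draws an encoding of the bit. It executes the gadget with $\mathcal B_j$ and returns the decoded outputs.

*Protected gadgets.* It generates the view of $\mathcal B_j$ from the two bits of Lemma 3.1(ii). Their law can be sampled by running the gadget on encodings of zero.

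*Border bursts.* It generates the view of $\mathcal B_j$ from one fair bit entering the wire.

*Clean sinks.* It forwards the input bit to $\mathcal B_j$.

Finally it issues the report of $\mathcal B_j$. Each level adds a polynomial amount of work, and $H=O(\log N)$.

It remains to compare this procedure with the run of $\mathcal A_j$ against $\mathcal B_j$. Call a word *pending* if it has left a clean module, has not yet been read, and meets no border burst. We claim that two properties hold at every stage.

(a) The memory of $\mathcal B_j$, the decoded bits produced so far, and the words output by exposed modules have the same joint law in the two procedures.

(b) Given these, the pending words in the run of $\mathcal A_j$ are independent encodings of their bits.

Up to the encoders, the two procedures treat the sources identically. A clean module preserves (a) and (b), because its output is freshly encoded and depends on its input words only through their decoded values. An exposed module reads only words that were computed or are pending, so it is simulated exactly. A protected module reads only pending words, so Lemma 3.1(ii) applies. Its output words need not be fresh, but only clean modules read them. A border burst reveals one share of a fresh encoding, which is an independent fair bit. It alters one replica, which does not change the decoded value used by the clean module downstream.

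This proves the claim. Property (a) at the end of the run gives the lemma for $j+1$. $\square$

Finally we fix the constants, in terms of a number $\gamma\in(0,1/2)$. First, by (8), choose $a_0$ so that $n\ge(1-\gamma)N$ for large $H$. Next choose $\varepsilon$ so that $\alpha<1$ and
$$\sum_{j\ge0}\omega_j\le\gamma,\qquad \rho\sum_{j\ge0}2^{w_j}\omega_j^{1/4}\le\gamma,\qquad b^2\sum_{j\ge0}\alpha^{2^j}\le\frac1{8M}.\tag{9}$$
This is possible because $\alpha^{2^j}$ decays doubly exponentially. Last, choose $\delta<\rho/M$ so that $\delta Ma_0\le\gamma$ and
$$\mathcal N(\delta t,\gamma)=(1-\varepsilon)\psi+\varepsilon\psi_t\qquad(0\le t<M)\tag{10}$$
for some probability laws $\psi$ and $\psi_t$. This is possible because the minimum of these $M$ normal densities has integral tending to 1 as $\delta\to0$. None of the choices depends on $H$. By Lemma 3.2, $P(C_H\ne\emptyset)\le N\alpha^{2^H}$, which is negligible in $N$.

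## 4 Theoretical results about exact and feasible estimators

### 4.1 Efficiency of the exact estimates

A bar denotes an average over $S$, and a bar with subscript $D$ an average over the data pixels. The starting point of EM is the moment estimate
$$\theta^{(0)}=\bar Y_D-\rho\,E\bar U_D-\delta\,E\bar\tau_D .$$

**Theorem 4.1** *Let $G$, $\rho$ and $\eta>0$ be given, and let $\gamma$ be small enough. In the models of Section 3, let $\hat\theta_{ML}$ be any maximizer of the likelihood, and let $\theta^{(1)}$ be the result of one exact iteration (3) from $\theta^{(0)}$. Then, for large $H$ and every $\theta$,*
$$E_\theta(\hat\theta_{ML}-\theta)^2\le\frac{1+\eta}N,\qquad E_\theta(\theta^{(1)}-\theta)^2\le\frac{1+\eta}N .$$

**Proof.** We first show that $V$ can be recovered from differences of observations.

Each sink of $\mathcal A_H$ contains a nested chain of sinks ending in one pixel. Call the chain *spoiled* if, for some $j<H$, its gadget in $\mathcal A_j$ meets $C_j$. By Lemma 3.3, the last pixel of an unspoiled chain has as its state the input of the top sink. By Lemma 3.2 and (9), the chains are spoiled independently, each with probability at most $1/(8M)$.

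For a given bit of $\sigma$, subtract the average of $Y$ over the $\nu$ pixels for its complement from the average over the $\nu$ pixels for the bit. The result is $\pm\delta$, according to the bit, plus two errors. The first is at most $\delta M/\nu$ times the number of spoiled chains, and this bound has mean at most $\delta/4$. The second is a difference of averages of the independent variables $\rho U_i+\xi_i$. By Hoeffding's inequality and the Gaussian tail bound, each error reaches $\delta/2$ in absolute value with probability exponentially small in $\nu$. So $\sigma$ is recovered except with negligible probability.

When $C_H=\emptyset$, Lemma 3.3 shows that $\sigma$ has the law (7). The digit $V_l$ is then determined by $\sigma$, unless $r_l$ is the sum of two values of $\mathrm{Gen}$, which has probability at most $2^{-\nu}$. Exhaustive search therefore gives $\hat V\in[0,2^{w_H})$, a function of differences of observations, such that $P(\hat V\ne V)$ is negligible.

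We next bound the error $\Delta=V-\sum_{i\in D}U_i$ made by the field. Define the *defect* of a source as its output number minus the sum of the numbers of its subsources. For order 0, subtract the sum of its data grey levels instead. Then $\Delta$ is the sum of all the defects. A defect of order $j$ is at most $2^{w_j}$ in absolute value, and by Lemma 3.3 it vanishes unless the source is open. Sources of the same order are disjoint translates with no input, so their defects are independent and identically distributed.

For $r$ independent copies $X_l$ of a variable $X$, expanding the fourth power gives
$$\Big\|\sum_l(X_l-EX)\Big\|_4\le3\sqrt r\,\|X\|_4 .\tag{11}$$
With (9), this yields $\rho\|\Delta-E\Delta\|_4\le3\gamma\sqrt n$. Applied to the sources of order 0, it also yields $\delta\|\bar\tau_D-E\bar\tau_D\|_4\le3\gamma/\sqrt n$.

Consider the estimator $\tilde\theta=\bar Y_D-\rho(\hat V-E\Delta)/n-\delta E\bar\tau_D$. Its error is
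$$\tilde\theta-\theta=\bar\xi_D-\frac\rho n(\Delta-E\Delta)+\delta(\bar\tau_D-E\bar\tau_D)+\frac\rho n(V-\hat V).$$
Since $2^{w_H}$ is polynomial in $N$, for large $H$ we have
$$\|\tilde\theta-\theta-\bar\xi_D\|_4\le\frac{7\gamma}{\sqrt n},\qquad \|\theta^{(0)}-\theta\|_4\le\frac{C}{\sqrt N}.\tag{12}$$
The second bound also follows from (11). Here and below, $C$ depends only on $G$ and $\rho$.

We now pass to the likelihood. Let $\mathcal C$ be generated by the differences $Y_i-\bar Y$, and put
$$\bar m=\frac1N\sum_im_{Z_i},\qquad \zeta=\sqrt N\,\big(\bar m-E[\bar m\mid\mathcal C]\big),\qquad v=E[\zeta^2\mid\mathcal C].$$
Let $\theta^*=\bar Y-E[\bar m\mid\mathcal C]$, which is the Pitman estimator. The mean noise $\bar\xi$ is independent of $\mathbf Z$ and $\mathcal C$. Hence, given $\mathcal C$, the variable $\sqrt N(\theta^*-\theta)$ has density
$$h(x)=E[\varphi(x-\zeta)\mid\mathcal C],$$
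with mean 0 and variance $1+v$. The likelihood at $\theta$ is proportional to $h(\sqrt N(\theta^*-\theta))$.

An estimator $\theta^*-x/\sqrt N$, with $x$ measurable for $\mathcal C$, has conditional mean squared error $(1+v+x^2)/N$. Both $\tilde\theta$ and $\theta^{(0)}$ have this form. Write $x_0$ for the value of $x$ corresponding to $\theta^{(0)}$, and put $W=v+x_0^2$. From (12) and Jensen's inequality,
$$Ev\le\frac{(1+7\gamma)^2}{1-\gamma}-1,\qquad Ev^2\le EW^2\le C.\tag{13}$$

The MLE corresponds to a mode $x_*$ of $h$. The function $\log h(x)+x^2/2$ is convex and $h'(x_*)=0$, so $h(x)\ge h(x_*)e^{-(x-x_*)^2/2}$. Integrating against $x^2$ gives
$$1+v\ge\sqrt{2\pi}\,h(x_*)(1+x_*^2).$$
Jensen's inequality gives $\sqrt{2\pi}\,h(x_*)\ge\sqrt{2\pi}\,h(0)\ge e^{-v/2}$. Also $h(x_*)\ge(12(1+v))^{-1/2}$, since the uniform law has the least variance among densities with a given bound. Using the first inequality for $v\le1$ and the second for $v>1$, we obtain
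$$x_*^2\le4(v+v^{3/2}).$$
As $Ev^{3/2}\le(Ev\,Ev^2)^{1/2}$, (13) bounds $Ex_*^2$ by a quantity that tends to 0 with $\gamma$.

By (3), the estimate $\theta^{(1)}$ corresponds to
$$x_1=E[\zeta\varphi(x_0-\zeta)\mid\mathcal C]\,/\,h(x_0).$$
Jensen's inequality in the denominator gives $x_1^2\le ve^{W}$. Moreover, weighting by a decreasing function of $(\zeta-x_0)^2$ lowers the mean of that variable. Thus $(x_1-x_0)^2\le W$, and $x_1^2\le4W$. For every $A>0$, it follows that
$$Ex_1^2\le e^AEv+4C/A .$$
This is small if $A$ is large and then $\gamma$ is small.

By Minkowski's inequality, the two normalized root mean squared errors are at most $(1+Ev)^{1/2}+\|x_*\|_2$ and $(1+Ev)^{1/2}+\|x_1\|_2$. The theorem follows. $\square$

### 4.2 Inefficiency of the feasible estimates

**Theorem 4.2** *Let $G$, $\rho$ and $\eta>0$ be given, and let $\gamma$ be small enough. If $\mathrm{Gen}$ is a pseudorandom generator, then in the models of Section 3 every feasible estimator satisfies*
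$$\liminf_{H\to\infty}N\,\mathcal R(\hat\theta)\ge\frac1J-\eta .$$

**Proof.** Projecting $\hat\theta$ onto $[-1,1]$ does not increase $\mathcal R$, so we may assume that the loss is at most 4.

Split the noise and write $Y_i=Y_i'+Y_i''$. Given $\mathbf Z$, these terms are independent, with
$$Y_i'\sim\mathcal N(\theta+\rho U_i,\,1-\gamma),\qquad Y_i''\sim\mathcal N(\delta\tau_i,\,\gamma).$$
By (10), we may draw $Y_i''$ from $\psi_{\tau_i}$ when $i$ is leaking, and from $\psi$ otherwise. This reduction from noisy observation to random probing is due to Duc, Dziembowski, and Faust (2014).

By Lemma 3.3, the law of $\mathbf Y$ is unchanged if the states of the leaking pixels are taken from the report of $\mathcal B_H$. When $C_H=\emptyset$, this adversary announces one offset, controls no cell, and is then shown only the string $\sigma$ of (7). On that event, define $\mathbf Y^\circ$ in the same way as $\mathbf Y$, but with an independent uniform string in place of $\sigma$. Off that event put $\mathbf Y^\circ=\mathbf Y'$.

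To compare $\mathbf Y$ and $\mathbf Y^\circ$, fix $\theta$, a pattern $\Pi$ with $C_H=\emptyset$, and the vectors $\mathbf U$ and $\mathbf Y'$. Fix also the random bits of $\mathcal B_H$ and of the estimator, and, at every pixel, one draw from $\psi$ and one from each $\psi_t$. Then $V$ is fixed, while the $r_l$ and $s_l$ remain uniform. Each rounded observation is now an entry in a fixed table of at most $M$ values.

Hence, for any $z$, the event $\{(\hat\theta-\theta)^2>z\}$ is decided from the string by a circuit of polynomial size, with a bound that does not depend on what was fixed. Replace the $w_H$ strings $\mathrm{Gen}(s_l)$ by uniform ones, one at a time. By (F1), the probability of the event changes by a negligible amount, and $\sigma$ becomes uniform. The bound is uniform in the fixed quantities, since the worst circuit may be chosen for each length. Integrating over $z\in[0,4]$ and over the fixed quantities, we get
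$$\mathcal R(\hat\theta(\mathbf Y))=\mathcal R(\hat\theta(\mathbf Y^\circ))+o(1/N).\tag{14}$$

The vector $\mathbf Y^\circ$ is obtained from $(\Pi,\mathbf Y',(U_i)_{i\in B})$ by a randomization that does not involve $\theta$. In this last experiment the pixels are independent given $\Pi$. A pixel of $B$ has Fisher information $1/(1-\gamma)$. Any other pixel has information $J_\gamma$, defined as in (4) with noise variance $1-\gamma$. By (9), $E|B|\le\gamma N$. Therefore (F3) gives
$$\mathcal R(\hat\theta(\mathbf Y^\circ))\ge\Big(NJ_\gamma+\frac{\gamma N}{1-\gamma}+\pi^2\Big)^{-1}.$$
By dominated convergence, $J_\gamma\to J$ as $\gamma\to0$. Together with (14), this proves the theorem. $\square$

**Corollary 4.1** *Suppose one-way functions exist. For every $R$ and $\eta>0$ there is an admissible sequence in which, for large $N$, the MLE and $\theta^{(1)}$ have mean squared error at most $(1+\eta)/N$ at every $\theta$, whereas every feasible estimator satisfies $\liminf N\mathcal R>R$.*

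**Proof.** By (F1) and Theorems 4.1 and 4.2, it suffices to make $J$ arbitrarily small. Take $\rho=\Lambda/G$ with an integer $\Lambda\ge1$, and let $G\to\infty$. Write $\Phi$ for the normal distribution function. The score $f'/f$ is bounded by $|y|+\Lambda$, so dominated convergence gives
$$J\to\frac1\Lambda\int\frac{(\varphi(y)-\varphi(y-\Lambda))^2}{\Phi(y)-\Phi(y-\Lambda)}\,dy\ \le\ \frac2\Lambda\int\frac{\varphi(y)^2}{\varphi(|y|+1)}\,dy .$$
The inequality uses the symmetry about $\Lambda/2$. The last integral is finite, and $\Lambda$ is arbitrary. $\square$

### 4.3 Necessity of the assumption

**Theorem 4.3** *Suppose that, in some admissible sequence, one estimator satisfies $\limsup N\mathcal R\le A<\infty$ while every feasible estimator satisfies $\liminf N\mathcal R>A$. Then one-way functions exist.*

**Proof.** Draw $\theta$ with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, draw $\mathbf Y$ from the model, and round both to $N$ binary places. The rounded pair can be simulated within $2^{-N}$ in total variation, in polynomial time, from $N^c$ random bits for some integer $c\ge1$. On inputs of length $l$, let $F$ run this simulation for the largest model with $N^c\le l$, and output the rounded $\mathbf Y$. By admissibility, $l$ is at most polynomial in $N$.

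Suppose one-way functions do not exist. By (F2), for infinitely many $N$, a polynomial-size circuit samples the rounded $\theta$ given the rounded $\mathbf Y$, with mean total variation error $O(N^{-4})$. The average of $N^2$ such samples is a feasible estimator. Along these sizes, its risk exceeds the Bayes risk for the rounded data by $O(N^{-2})$.

This Bayes risk is at most $(A+o(1))/N$. Indeed, redraw each observation uniformly within its rounding interval. For every $\theta$, this reproduces the law of $\mathbf Y$ within $O(N2^{-N})$ in total variation. The given estimator, projected onto $[-1,1]$, can then be applied.

We have found a feasible estimator with $\liminf N\mathcal R\le A$, a contradiction. $\square$

These theorems differ from the earlier hardness results known to us in the task shown to be hard. Chandrasekaran, Srebro, and Harsha (2008) treat worst-case inference, including on planar graphs. Moitra, Mossel, and Sandon (2021) use one-way functions to show that an unknown Markov field with unobserved vertices can be hard to learn. Gupta, Jalal, Parulekar, Price, and Xun (2024) use them to show that posterior sampling can be hard for priors given by neural networks. Hardness of inference or sampling leaves open the possibility of estimating a parameter equally well by another route. Theorem 4.2 excludes every such route, for a known planar prior with all pixels observed.

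The recursive use of gadgets in Section 3 follows fault-tolerant computation (Gács 1986; Aharonov and Ben-Or 2008) and computation under a constant rate of leakage (Ajtai 2011; Ananth, Ishai, and Sahai 2018). The ingredient added here is the hierarchy of sources. Small sums are protected weakly and large sums strongly, so the protection takes an arbitrarily small fraction of the image. This is why the gap appears in the leading term of the risk.

## 5 Illustration

In the experiment of Peyrard (2001) there are four colors, with means $1,2,3,4$ and standard deviation $0.5$. After rescaling, these correspond to $G=4$ and $\rho=2$. Numerical integration of (4) gives $J\approx0.28$.

Keep these grey levels, split each into classes with very close means, and replace the Potts prior by the field of Section 3, built from a pseudorandom generator with small $\gamma$. The four colors of the hidden image are then exactly independent and uniform. One exact EM iteration from the moment estimate has mean squared error close to $1/N$. Any MCEM or GSF run with a polynomial budget has risk at least about $3.6/N$.

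The analysis of Peyrard (2001) rests on the fact that the Monte Carlo update $\theta^{(q)}_{T_q}$ tends to the exact update as $T_q\to\infty$. For any polynomial $T_1$, Theorems 4.1 and 4.2 and the triangle inequality give
$$\liminf_{H\to\infty}\sqrt N\,\big\|\theta^{(1)}_{T_1}-\theta^{(1)}\big\|_2\ \ge\ \sqrt{1/J-\eta}-\sqrt{1+\eta},$$
where the norm includes the average over $\theta$ used in $\mathcal R$. The right-hand side is about $0.9$ in this example. By the proof of Corollary 4.1, it is arbitrarily large for other choices of $G$ and $\rho$. On these fields, the simulation error of a single iteration cannot be made small compared with the statistical error in polynomial time.

## 6 Conclusion

For the planar hidden Markov fields of Section 2, a gap between the precision of maximum likelihood and that of all polynomial-time estimators can occur if and only if one-way functions exist. If they do, the gap can be any constant factor, even though the prior is known and easy to simulate and the data follow the model. The gap in our examples concerns the constant and not the rate, since the moment estimate has risk $O(1/N)$.

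Under the same assumption, the convergence theory of MCEM-like algorithms cannot be completed by a general polynomial bound on the simulation sizes. Such a bound must use more than planarity, positivity and bounded interactions, for instance homogeneity or a mixing condition on the prior. Our construction does not decide whether the gap can occur for a translation-invariant prior.
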